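# One parabola suffices: a short convergence proof for score-based variational inference with a product of experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the convergence theorem of Cai, Gower, Blei, and Saul for score-based variational inference with a product of experts. The theorem says that the expert weights, updated by a sequence of random quadratic programs, approach a neighborhood of the optimal weights at a geometric rate. We restrict each program to the line segment from the optimal weights to the new iterate. On this segment the objective is a parabola, and the sign of its slope at one endpoint gives the required recursion. The proof recovers the original constants and invokes no auxiliary result. It uses no projection, matrix inverse, change of norm, or contraction property of proximal maps.

## 1 Introduction

Score-based variational inference (VI) fits a tractable density $q$ to a target $p$ by matching the gradients of their logarithms. Cai, Gower, Blei, and Saul [1] take $q$ to be a weighted product of experts (PoE), and they learn the weights by solving one constrained least-squares problem for each batch of samples. Their main theorem bounds the expected error in the weights by a geometrically decaying term plus a constant that measures misspecification.

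The constraints are what make this theorem laborious, since they leave the update without a closed form. The proof in [1] solves the unconstrained problem, projects the solution in a norm that depends on the batch, and then returns to the Euclidean norm. A shorter route can be adapted from work on stochastic proximal point methods [2, 3, 4]. That route rests on a separate theorem, which says that the update map is a contraction.

In this paper we show that neither detour is needed. The new iterate is the best feasible point, so it is also the best point on the segment that joins it to the optimal weights. The length of this segment is the error we want to bound, and so each iteration becomes a problem in one real variable.

Section 2 describes the algorithm. Section 3 states the theorem, proves it, and compares the proof with earlier arguments. The appendices discuss related work and the curvature assumption, and the proof does not depend on them.

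## 2 Score-based VI with products of experts

### 2.1 The variational family

Fix locations $\mu_k\in\mathbb R^D$ and matrices $\Lambda_k\succeq0$ for $k=1,\dots,K$. The family in [1] is

$$
q(z\,|\,\alpha)\ \propto\ \prod_{k=1}^K q_k(z)^{\alpha_k},
\qquad
q_k(z)=\big[1+(z-\mu_k)^\top\Lambda_k(z-\mu_k)\big]^{-1}.
$$

For a fixed $\varepsilon>0$, the weights range over the closed convex set

$$
\mathscr C=\Big\{\alpha\in\mathbb R^K:\ \alpha_k\ge0\text{ for all }k,\ \ \textstyle\sum_k\alpha_k\ge \frac D2+\varepsilon\Big\}.
$$

The optimal weights are those that minimize the Fisher divergence $\mathbb E_q\|\nabla\log q-\nabla\log p\|^2$. All norms are Euclidean.

### 2.2 Updating the weights

The algorithm starts from a fixed $\alpha^{(0)}\in\mathscr C$. At iteration $t$ it draws points $z_1,\dots,z_B$ with importance weights $\pi_b\ge0$. Let $Q_b$ be the $D\times K$ matrix with columns $\nabla\log q_k(z_b)$, so that $\nabla\log q(z_b\,|\,\alpha)=Q_b\alpha$. The empirical divergence is

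$$
\widehat{\mathscr D}_t(\alpha)=\tfrac1B\sum_{b=1}^B\pi_b\,\big\|Q_b\alpha-\nabla\log p(z_b)\big\|^2,
$$

and the update with learning rate $\eta>0$ is

$$
\alpha^{(t+1)}=\operatorname*{arg\,min}_{\alpha\in\mathscr C}\ \widehat{\mathcal E}_t(\alpha),
\qquad
\widehat{\mathcal E}_t(\alpha)=\widehat{\mathscr D}_t(\alpha)+\tfrac1\eta\big\|\alpha-\alpha^{(t)}\big\|^2. \tag{1}
$$

Given a point $\alpha^*\in\mathscr C$, define

$$
H_t=\tfrac1B\sum_{b=1}^B\pi_bQ_b^\top Q_b,
\qquad
d_t=\tfrac12\nabla\widehat{\mathscr D}_t(\alpha^*).
$$

Since $\widehat{\mathscr D}_t$ is quadratic, every $v\in\mathbb R^K$ satisfies

$$
\widehat{\mathscr D}_t(\alpha^*+v)=\widehat{\mathscr D}_t(\alpha^*)+2\,d_t^\top v+v^\top H_tv. \tag{2}
$$

The matrix $H_t$ is the one that [1] denotes by $\mathcal H[\widehat{\mathscr D}_t]$, as given by the explicit formulas in its Section 3.3 and in its proof. It is called the Hessian there, although it is half the matrix of second derivatives; see Appendix B.1.

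## 3 Convergence theorem

### 3.1 Statement

> **Theorem 1** (Cai, Gower, Blei, and Saul [1]). Let $\alpha^*\in\mathscr C$, $\delta\ge0$, and $\lambda>0$. Assume that at every iteration $\mathbb E\|d_t\|\le\delta$, and $H_t\succeq\lambda I$ almost surely. Then for all $t\ge0$, the iterates of (1) obey
> $$
> \mathbb E\big\|\alpha^{(t)}-\alpha^*\big\|\ \le\ \Big(\frac1{1+\eta\lambda}\Big)^{t}\,\big\|\alpha^{(0)}-\alpha^*\big\|+\frac\delta\lambda. \tag{3}
> $$

In [1], the point $\alpha^*$ is the unique minimizer of the Fisher divergence, and the batches come from a particular importance sampler. That setting is a special case of the statement above, in which the batches may have any joint distribution.

### 3.2 Proof

Write $r_t=\|\alpha^{(t)}-\alpha^*\|$.

**Step 1.** *We show that, almost surely,*

$$
\boxed{\ (1+\eta\lambda)\,r_{t+1}\ \le\ r_t+\eta\|d_t\|.\ } \tag{4}
$$

This is clear if $r_{t+1}=0$. Otherwise, let $u$ be the unit vector pointing from $\alpha^*$ to $\alpha^{(t+1)}$. By (1) and (2), the objective along this direction is the parabola

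$$
\eta\,\widehat{\mathcal E}_t(\alpha^*+su)=\kappa s^2-2\beta s+\text{const},
$$

where

$$
\kappa=1+\eta\,u^\top H_tu\ \ge\ 1+\eta\lambda,
\qquad
\beta=u^\top\big(\alpha^{(t)}-\alpha^*-\eta d_t\big)\ \le\ r_t+\eta\|d_t\|.
$$

The segment from $\alpha^*$ to $\alpha^{(t+1)}$ lies in $\mathscr C$, so on $[0,r_{t+1}]$ the parabola is smallest at the right endpoint. Its slope there is therefore at most zero. This says that $\kappa\,r_{t+1}\le\beta$, which gives (4).

**Step 2.** *We average and iterate.* Take expectations in (4), use $\mathbb E\|d_t\|\le\delta$, and subtract $(1+\eta\lambda)\delta/\lambda$ from both sides:

$$
(1+\eta\lambda)\Big(\mathbb E\,r_{t+1}-\frac\delta\lambda\Big)\ \le\ \mathbb E\,r_t-\frac\delta\lambda.
$$

Hence $\mathbb E\,r_t-\delta/\lambda\le(1+\eta\lambda)^{-t}(r_0-\delta/\lambda)$, and (3) follows. $\blacksquare$

### 3.3 Relationship with earlier proofs

The only earlier proof of Theorem 1 that we know is the one in [1]. However, (1) is a stochastic proximal point iteration, so we also compare with the shortest arguments we know for that method. Let $P_t(x)$ denote the solution of (1) with $x$ in place of $\alpha^{(t)}$.

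**Projection.** The proof in [1, Appendix E] has seven steps, and it reaches (4) at the end of the fifth. It inverts $G_t=H_t+\eta^{-1}I$, identifies the update as a projection in the $G_t$-norm, and cites the nonexpansiveness of projections. It then compares the $G_t$-norm and the $G_t^{-1}$-norm with the Euclidean norm. Our Step 1 replaces those five steps, and our Step 2 avoids the geometric series in the other two.

**Contraction.** Ryu and Boyd [2] combine a contraction property of $P_t$ with the triangle inequality. As recounted in [4, Section 3], this yields a first-moment bound like (3), but with the larger error floor $(1+\eta\lambda)\delta/\lambda$. It therefore does not give Theorem 1 at full strength.

**Contraction with a shifted input.** Khaled and Jin [3], and later [4, 5], give short proofs of mean-square bounds for independent, unbiased samples. Their theorems do not cover Theorem 1, but their method can be adapted to it. Inequality (4) follows from two facts:

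1. $P_t(\alpha^*+\eta d_t)=\alpha^*$.
2. $P_t$ is Lipschitz with constant $(1+\eta\lambda)^{-1}$.

This is the simplest alternative that we know. The first fact introduces a second minimization problem and verifies that $\alpha^*$ solves it. The second fact holds most of the work. Its usual proof derives a variational inequality at each of two minimizers, adds the two, and applies strong monotonicity and Cauchy–Schwarz. Step 1 needs neither fact, and it examines just one slope at one minimizer.

**The omitted facts are not used implicitly.** Our proof uses convexity only to place the segment from $\alpha^*$ to $\alpha^{(t+1)}$ inside $\mathscr C$. It therefore applies unchanged to any closed set that is star-shaped about $\alpha^*$, with any measurable choice of minimizers.

For example, let $\mathscr C$ be the union of the coordinate axes in $\mathbb R^2$, with $\alpha^*=0$ and $\widehat{\mathscr D}_t(\alpha)=\|\alpha\|^2$. Then $P_t(x)$ is a nearest point of $\mathscr C$ to $x/(1+\eta)$, and it jumps as $x$ crosses a diagonal away from the origin. Here the projection is not nonexpansive and $P_t$ is not a contraction, yet Section 3.2 remains valid word for word.

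## 4 Discussion of contributions and limitations

We have proved the convergence theorem of [1], with its exact constants, from the slope of a single parabola. The theorem and inequality (4) are due to [1], and testing optimality in one direction is a classical device (Appendix A). Our contribution is the direct derivation, which removes the convex-analytic lemmas behind the earlier arguments.

A simpler proof does not make the hypotheses easier to meet. In particular, a uniform almost-sure bound $H_t\succeq\lambda I$ can hold for fixed or screened batches, but it cannot hold for the unmodified sampler of [1]. This is why we stated Theorem 1 for arbitrary batches. Appendix B.2 explains the obstruction and shows that Step 1 also gives convergence under an averaged condition. We verify that condition only in a one-expert example, and leave general collections of experts to future work.

# Appendix

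## A Related work

**Proximal point methods.** Geometric convergence of the deterministic method under strong monotonicity goes back to Rockafellar [6]. Stochastic versions are analyzed in [2, 3, 4, 5, 7, 8]. Among these, the first-moment bound of Ryu and Boyd [2] is closest in form to Theorem 1, and the shifted-input argument of [3, 4, 5] comes closest to giving a short proof of it.

**Testing an optimality condition.** The slope inequality in Step 1 is the first-order optimality condition for (1), tested at the single point $\alpha^*$. Combining such a test with a lower bound on curvature is a standard way to bound solutions of variational inequalities [9]. Patrascu and Necoara use a similar test to bound the length of a proximal step [7, Lemma 3 of the arXiv version].

**Star-shaped constraints.** Khanh and Lara [10] prove linear convergence of the deterministic proximal point method on sets that are star-shaped about the minimizer. The observation that convex constraints are unnecessary for such results is therefore not ours. We use it only to distinguish our proof from those based on contraction.

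## B The curvature assumption: additional details

### B.1 Normalization of the Hessian

Take $D=K=B=1$, $q_1(z)=(1+z^2)^{-1}$, and $p\propto q_1^{\alpha^*}$ with $\alpha^*\in\mathscr C$. Let every batch consist of $z_1=1$ with $\pi_1=1$. Then $\widehat{\mathscr D}_t(\alpha)=(\alpha-\alpha^*)^2$, so $H_t=1$ and $d_t=0$. The update is

$$
\alpha^{(t+1)}=\frac{\alpha^{(t)}+\eta\alpha^*}{1+\eta},
\qquad\text{and hence}\qquad
r_t=(1+\eta)^{-t}r_0.
$$

Thus (3) holds with equality for $\lambda=1$ and $\delta=0$. If $\lambda$ were instead the second derivative, which equals $2$, the bound would fail whenever $r_0>0$ and $t\ge1$. The constant $\lambda$ must therefore refer to $H_t$, as it does in the formulas of [1]. Under the assumption $\nabla^2\widehat{\mathscr D}_t\succeq\lambda I$, Theorem 1 applies with $\lambda/2$.

### B.2 Random curvature

The sampler of [1] draws auxiliary variables $w_1,\dots,w_B$, computes the weights $\pi_b$ from them, and then draws each $z_b$ from a $t$-distribution. Given the auxiliary variables, the points $z_b$ have an everywhere positive joint density. The entry

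$$
(H_0)_{11}=\tfrac1B\sum_{b=1}^B\pi_b\,\|\nabla\log q_1(z_b)\|^2
$$

is continuous in these points, and it vanishes when they all equal $\mu_1$. So for every fixed $\lambda>0$, the event $(H_0)_{11}<\lambda$ has positive probability. The almost-sure curvature assumption therefore fails for this sampler, under either normalization of the Hessian.

Step 1, however, treats one batch at a time. It remains valid with $\lambda$ replaced by the smallest eigenvalue $\lambda_t\ge0$ of $H_t$, and it gives

$$
r_{t+1}\ \le\ \frac{r_t}{1+\eta\lambda_t}+\eta\|d_t\|. \tag{5}
$$

Following [2, 7], we can ask for contraction only on average. Suppose that $\mathbb E[(1+\eta\lambda_t)^{-1}\mid\alpha^{(t)}]\le\rho<1$. Conditioning on $\alpha^{(t)}$ in (5) gives $\mathbb E\,r_{t+1}\le\rho\,\mathbb E\,r_t+\eta\delta$. Subtracting $\eta\delta/(1-\rho)$ from both sides and iterating as in Step 2 proves the following.

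> **Result 2** (Averaged curvature). Let $0<\rho<1$. Assume that at every iteration $\mathbb E\|d_t\|\le\delta$, and $\mathbb E[(1+\eta\lambda_t)^{-1}\mid\alpha^{(t)}]\le\rho$ almost surely. Then
> $$
> \mathbb E\big\|\alpha^{(t)}-\alpha^*\big\|\ \le\ \rho^t\,\big\|\alpha^{(0)}-\alpha^*\big\|+\frac{\eta\delta}{1-\rho}.
> $$

The sampler of [1] can satisfy these hypotheses. With the expert, target, and batch size of Appendix B.1, it draws $z_1$ exactly from $q(\cdot\,|\,\alpha^{(t)})$, with normalized weight $\pi_1=1$. Here $d_t=0$, so (5) keeps the iterates in the compact set $\{\alpha\in\mathscr C:|\alpha-\alpha^*|\le r_0\}$.

Moreover, $\lambda_t=4z_1^2/(1+z_1^2)^2$ is positive almost surely, so $\mathbb E[(1+\eta\lambda_t)^{-1}\mid\alpha^{(t)}=\alpha]<1$ for each $\alpha$. This expectation does not depend on $t$, and it is continuous in $\alpha$ by dominated convergence, with dominating function $(1+z^2)^{-1/2-\varepsilon}$. Its maximum over the compact set is the required $\rho<1$.
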